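# All-or-Nothing Pseudo-Label Filtering for Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-training methods for gradual domain adaptation (GDA) discard unreliable pseudo-labels, expecting lower coverage to buy cleaner labels. We ask what exchange rate the best possible filter can guarantee.

For linearly separable domains, the answer is a step. Consider $K$ domains in $\mathbb R^d$ with margin $\gamma$, shift $\Delta$ per round and $M$ unlabeled samples per round, and let $\eta=K\Delta^2/(M\gamma^2)$. Until the rejection rate reaches roughly $\eta\gamma^{-d/2}$, every procedure has worst-case error rate $\tilde\Omega(\eta)$ on the points it accepts. For a fixed margin, rejecting at random matches this up to logarithms. Beyond that point, a polynomial-time filter based on convex hulls accepts no wrong label in any round. Consequently there is a critical dimension, about $2\log(1/\eta)/\log(1/\gamma)$. Below it, filtering removes all accumulated error. Above it, discarding 99% of the data removes essentially none.

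## 1 INTRODUCTION

In GDA, a learner carries labels from a source domain to a target through a sequence of unlabeled intermediate domains. Each round relies on the predictions of the one before, so mistakes are inherited. The usual defense is to keep only the predictions with the highest scores.

Heidarizadeh et al. (2026) analyze this defense through two quantities: the coverage $\rho_k$ of the filter at round $k$, and the pseudo-label error $\varepsilon_k$ on the accepted set. They obtain a coverage–noise tradeoff for percentile thresholds by assuming that the error along the score's risk–coverage curve decays in a prescribed way at every round. That assumption concerns the learner's own iterates, which have seen no label since the source. It leaves open a prior question:

*After $K$ rounds without labels, can any score tell which pseudo-labels have gone wrong, and how much must it reject to remove them?*

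There is reason for optimism. Accumulated errors can form clusters that are sampled many times in every batch, and one might hope to identify and reject them. We show that the data can leave exponentially many clusters equally suspect while only one is mislabeled. A filter then gains almost nothing until it can afford to reject a constant fraction of them.

**Contributions.**

- **The minimax risk–coverage curve.** We show that the curve is a step, and bound its height and location from both sides (Theorem 1). The lower bound covers all scores, schedules and training rules, with unlimited computation.
- **Error-free self-training.** A convex-hull filter makes no pseudo-labeling error, and its rejection rate grows only linearly with the number of rounds (Proposition 1).
- **A limit of confidence and margin scores.** For linear models, these scores retain the accumulated error even in dimensions where the hull filter removes it (Theorem 2).

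## 2 RELATED WORK

**Gradual domain adaptation.** We use the separable, bounded case of the margin model of Kumar et al. (2020), whose bound for self-training is exponential in $K$. The bounds of Wang et al. (2022), He et al. (2024) and Heidarizadeh et al. (2026) are additive over rounds and need no separability. However, they include the length of the path, so they are vacuous on the long paths studied here. None of these works gives a lower bound for learners that may abstain.

**Selective classification.** Error-free prediction with rejection goes back to Rivest and Sloan (1988) and El-Yaniv and Wiener (2010), and the hull filter follows their principle of accepting only certified labels. Our hard target is a star set in the sense of Hanneke and Yang (2015). Sayedi et al. (2010) trade mistakes against abstentions for margin halfspaces, and Jiang (2026) compares minimax risks with and without abstention. These works have labels from the distribution or stream being predicted.

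**Abstention under shift.** Goldwasser et al. (2020), Kalai and Kanade (2021) and Balcan et al. (2023) treat a single shift with a fixed labeling function. Here the separator moves, and the target may be disjoint from the source. To our knowledge, the optimal risk–coverage curve along such a sequence has not been studied.

## 3 SETUP AND NOTATION

Let $\mathcal X$ be the unit ball of $\mathbb R^d$, with labels $\pm1$. The symbols $c,C$ denote positive absolute constants.

**Definition 1** (Gradual path). *Distributions $\mu_0,\dots,\mu_K$ on $\mathcal X\times\{\pm1\}$ form a gradual path if:*

1. *for each $k$, some unit vector $w_k$ satisfies $y\langle w_k,x\rangle\ge\gamma$ almost surely under $\mu_k$;*
2. *there is a random trajectory $(X_0,\dots,X_K,Y)$ with $(X_k,Y)\sim\mu_k$ and $\|X_k-X_{k-1}\|\le\Delta$.*

The second condition says that class proportions are constant and that each class moves by at most $\Delta$ in $W_\infty$.

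**Filtering procedures.** A procedure knows $\gamma$ and $\Delta$, and may draw any number of labeled source samples. It receives $M$ independent unlabeled samples from each of $\mu_1,\dots,\mu_K$. For round $k$ it outputs a pseudo-labeler $\tilde y_k$ and an acceptance probability $\mathsf A_k:\mathcal X\to[0,1]$. Set

$$\rho_k=\mathbb E_{\mu_k}[\mathsf A_k(x)],\qquad \varepsilon_k=\mathbb E_{\mu_k}\big[\mathsf A_k(x)\,\mathbf 1\{\tilde y_k(x)\ne y\}\big].$$

These are the quantities of Heidarizadeh et al. (2026) for the 0–1 loss.

**Definition 2** (Minimax risk–coverage curve). *For a rejection budget $r\in[0,1)$, let*

$$\psi^\star(r)=\frac1{1-r}\ \inf\ \sup\ \mathbb E[\varepsilon_K].$$

*The supremum is over gradual paths. The infimum is over procedures with $\mathbb E[1-\rho_K]\le r$ on every gradual path.*

Thus $\psi^\star$ is the error per unit of guaranteed coverage. Random rejection gives $\psi^\star(r)\le\psi^\star(0)$, and a filter is useful to the extent that it improves on this.

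We write

$$\eta=\frac{K\Delta^2}{M\gamma^2},\qquad L=\log\frac{2KM}{1-r},\qquad N_0=\frac{(256\gamma)^{-(d-7)/2}}{400},\qquad N_1=\Big(\frac{25}{\gamma}\Big)^{d/2}.$$

**Assumption 1** (Small steps, long path). *We have $d\ge9$, $\gamma\le\gamma_0$, $\Delta\le\gamma/8$, $\eta\le1$ and $K\Delta\ge C_0L^2$. Here $\gamma_0$ is a sufficiently small absolute constant and $C_0$ a sufficiently large one.*

This assumption is in force throughout. It restricts only the parameters.

## 4 THE MINIMAX RISK–COVERAGE CURVE

**Theorem 1** (All or nothing).

*(a) For every $r$, $\ \psi^\star(r)\le C\,\eta L\min\{d,\gamma^{-2}\}$. This is achieved by rejecting at random.*

*(b) If $r\le c\,\eta N_0/L^2$, then $\psi^\star(r)\ge c\,\eta/L^2$.*

*(c) If $r\ge C\,\eta N_1$, then $\psi^\star(r)=0$.*

Parts (a) and (b) give the height of the step. They agree up to logarithms for a fixed margin in every dimension, and for every margin when $d$ is polylogarithmic in $KM$. Parts (b) and (c) give its location, since $N_0$ and $N_1$ are both $\gamma^{-(1/2+o(1))d}$ as $d\to\infty$ and $\gamma\to0$. Solving the two conditions for $d$ gives the following.

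**Corollary 1** (Critical dimension). *For $r\in(0,1)$,*

$$d\le\frac{2\log\big(r/(C\eta)\big)}{\log(25/\gamma)}\ \Longrightarrow\ \psi^\star(r)=0,\qquad\quad d\ge7+\frac{2\log(CL^2/\eta)}{\log\big(1/(256\gamma)\big)}\ \Longrightarrow\ \psi^\star(r)\ge\frac{c\,\eta}{L^2}.$$

In the second case $r$ enters only through $L$. The lower bound therefore keeps its order even when the filter accepts just a $1/(KM)$ fraction of the target.

**Remark 1** (Percentile schedules). Heidarizadeh et al. (2026) derive $\varepsilon_K=O(1/K)$ at rejection rate $O(1/K)$ from their score-tail assumption. Fix the margin and take $d$ above the critical dimension. By (b), no score can guarantee this conclusion unless $M=\tilde\Omega(K^2\Delta^2)$. By (a), that batch size already suffices, up to logarithms, with no filter.

## 5 FILTERS AND THEIR LIMITS

### 5.1 Hull-Based Filtering

Group the rounds into epochs of $g=\lfloor\gamma/(8\Delta)\rfloor$ rounds, so that epoch $i\ge1$ ends at round $ig$. Let $T_i$ be the $n=gM$ samples of epoch $i$, and let $T_0$ consist of $n$ labeled source samples. The filter runs as follows.

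1. Let $P_0^y$ be the points of $T_0$ with label $y$.
2. During epoch $i+1$, give $x$ the label $y$ that minimizes $\operatorname{dist}(x,\operatorname{conv}P_i^y)$. Accept $x$ if this distance is at most $\gamma$.
3. Let $P_{i+1}^y$ be the points of $T_{i+1}$ accepted with label $y$.

The distance to an empty hull is infinite. Each score is the value of a convex program, so the filter runs in polynomial time.

**Proposition 1** (Error-free self-training). *On every gradual path, the hull filter has $\varepsilon_k=0$ for all $k\le K$ almost surely, and*

$$\mathbb E[1-\rho_k]\le\frac{2N_1\lceil k/g\rceil}{n+1}\le1024\,\eta N_1.$$

This proves Theorem 1(c). The budget grows with $k$, whereas the percentile schedule $1-\rho_k=c/k$ shrinks. Theorem 1(b) shows that nearly linear growth is necessary for error-free filtering.

### 5.2 Errors That Cannot Be Located

The lower bound rests on the following family of paths.

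**Proposition 2** (Hidden star). *There is a number $D_0\in[c\eta/L^2,\,1/2)$ with the following property. Let $N$ be a power of two with $2\le N\le\min\{N_0,2/D_0\}$, and let $D=\min\{D_0,1/N\}$. Then there are random gradual paths $\Pi_1,\dots,\Pi_N$ such that:*

1. *all have the same source distribution and the same target marginal on $\mathcal X$;*
2. *the target marginal has $N$ designated atoms of mass $D$, and under $\Pi_j$ the positive class is exactly the $j$-th atom;*
3. *the law of the data under $\Pi_j$ is within total variation $\delta:=(1-r)D_0/32$ of a law $\mathbb P_0$ that does not depend on $j$.*

*The same holds with $(d,\gamma)$ replaced by $(d-1,4\gamma)$.*

In supervised lower bounds, the points of a star are uncertain because they are too light to be sampled. These atoms can be far heavier than $1/M$, and the learner may even be told the target marginal.

The construction repeatedly doubles the number of suspect clusters. Each cluster is shuffled with a negative decoy, one small packet at a time. The outcome of a shuffle is the product of logarithmically many signs, and the learner almost always misses at least one of them. The difficulty is to keep every intermediate domain separable while fitting about $\gamma^{-d/2}$ clusters into $d$ dimensions.

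**Remark 2** (Class balance). Multiplying the whole trajectory and its label by an independent fair sign balances the classes. The lower bound is unchanged.

### 5.3 Confidence- and Margin-Based Filtering

A *threshold rule* is specified by an affine function $f$ and numbers $\theta_-\le\theta_+$. It accepts $x$ as positive if $f(x)\ge\theta_+$, otherwise as negative if $f(x)\le\theta_-$, and otherwise rejects. For binary linear models this includes confidence filters, margin filters and their class-wise percentile versions, however the model is trained.

**Theorem 2** (Threshold rules miss the step). *Let $r\le1/8$. Every procedure with rejection budget $r$ that outputs a threshold rule has $\mathbb E[\varepsilon_K]\ge c\eta/L^2$ on some gradual path.*

For fixed $d$ and $\gamma$, the hull filter thus reaches zero error by rejecting an $O(\eta)$ fraction. Threshold rules still incur error $\tilde\Omega(\eta)$ after rejecting one eighth.

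## 6 CONCLUSION

Margins and gradual shift do not by themselves yield a smooth coverage–noise tradeoff. In the worst case, removing accumulated error requires rejecting about $\gamma^{-d/2}$ times its mass, and about that much rejection removes all of it. In high dimension, any substantial guarantee for filtering must rest on further structure in the data.

**Limitations and directions.** The curve is undetermined between the thresholds in (b) and (c), which differ by a factor of at most $C^d\gamma^{-7/2}L^2$. The bounds on its height differ by $O(L^3\min\{d,\gamma^{-2}\})$, and the procedure in (a) is not computationally efficient. The results are worst-case statements about long separable paths, so they do not contradict the gains observed on benchmarks. Noisy labels and short paths, such as optimal-transport geodesics, remain open.

## References

N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

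M.-F. Balcan, S. Hanneke, R. Pukdee, and D. Sharma. Reliable learning in challenging environments. *NeurIPS*, 2023.

E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.

R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

S. Goldwasser, A. Kalai, Y. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

Y. He, H. Wang, B. Li, and H. Zhao. Gradual domain adaptation: Theory and algorithms. *JMLR*, 2024.

A. Heidarizadeh, A. Awad, H. Cai, and G. Atia. Confidence-guided self-training for gradual domain adaptation. *AISTATS*, 2026.

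Y. Jiang. Answer or abstain: The sample cost of a confidence threshold. arXiv:2611.40653, 2026.

A. Kalai and V. Kanade. Towards optimally abstaining from prediction with OOD test examples. *NeurIPS*, 2021.

A. Kumar, T. Ma, and P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. *NeurIPS*, 2010.

H. Wang, B. Li, and H. Zhao. Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. *ICML*, 2022.

# Supplementary Materials

## A Proof of the Hidden-Star Proposition

The conditions on $d$ and $\gamma$ are used only through $d\ge8$ and $N_0\ge2$, which force $\gamma<1/256$. For small $\gamma_0$ these also hold at $(d-1,4\gamma)$, which gives the last sentence of the proposition.

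Write $N=2^b$. The sign strings of length at most $b$ form a binary tree, whose leaves index the paths $\Pi_j$.

### A.1 Collision-free routes

Put $p=d-6$ and $\kappa=4\sqrt\gamma$. Given points $v_a$ indexed by the nodes, define $v_a(t)=(1-t)v_{\mathrm{parent}(a)}+tv_a$ for $t\in[0,1]$.

**Lemma 1.** *If $N\le N_0$, there are points $v_a$ in the unit ball of $\mathbb R^p$ such that any distinct nodes $a,a'$ of equal depth satisfy $\|v_a-v_{a'}\|\ge\kappa$. If they are not siblings, they also satisfy $\|v_a(t)-v_{a'}(t)\|\ge\kappa$ for all $t\in[0,1]$.*

*Proof.* Draw the points independently and uniformly. Associate with each pair the event that its requirement fails. For siblings this has probability at most $\kappa^p$.

For non-siblings, $v_a(t)-v_{a'}(t)$ is 4-Lipschitz in $t$. Choose a grid of at most $3/\kappa$ times such that every $t$ is within $\kappa/4$ of the grid. Failure implies that the difference has norm below $2\kappa$ at some grid time. At a fixed time, the difference is a linear combination of four independent points, one of which has a coefficient of magnitude at least $1/2$. Given the other three, that point must lie in a ball of radius $4\kappa$. So every failure event has probability at most

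$$\pi:=(3/\kappa)(4\kappa)^p=12(4\kappa)^{p-1}.$$

Each point occurs in fewer than $3N$ events, and each event involves at most four points. Hence each event is mutually independent of all but at most $\nu$ others, where $\nu+1\le12N$. The Lovász local lemma (Alon and Spencer, 2016, Chapter 5) states that all the events can be avoided if $e\pi(\nu+1)\le1$. This holds because $144e<400$ and $(4\kappa)^{p-1}=(256\gamma)^{(d-7)/2}$. □

### A.2 Coordinates and parameters

A point has an *address* $v$ in the unit ball of $\mathbb R^p$ and a *state* $q\in\mathbb R^4$ with $\|q\|_1\le1$. Its position is

$$x(v,q)=\tfrac12\big(v,\ \|v\|^2,\ 1,\ 8\gamma q\big)\in\mathcal X.$$

For an address $v^*$ and $\omega\in\{\pm1\}^4$, the vector $w=(2v^*,-1,-\|v^*\|^2,\omega)$ has norm at most $\sqrt{10}$, and

$$2\langle w,x(v,q)\rangle=8\gamma\langle\omega,q\rangle-\|v-v^*\|^2 .$$

Since $|\langle\omega,q\rangle|\le1$ and $\kappa^2=16\gamma$, a domain has margin at least $4\gamma/\sqrt{10}\ge\gamma$ whenever some $v^*,\omega$ satisfy:

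> **(S)** Every positive point has $v=v^*$ and $\langle\omega,q\rangle=1$. Every negative point has $\langle\omega,q\rangle=-1$ or $\|v-v^*\|\ge\kappa$.

Set

$$B=\lceil\log_2(2KM)\rceil,\quad s=\Big\lceil\log_2\frac{32K^2M}{1-r}\Big\rceil,\quad \tau=\Big\lceil\frac{6\gamma}\Delta\Big\rceil,\quad H=\Big\lfloor\frac K{2Bs\tau}\Big\rfloor,\quad D_0=\frac H{4M\tau}.$$

Then $B,s=O(L)$ and $\tau\le7\gamma/\Delta\le1/\Delta$. Assumption 1 gives $K\Delta\ge8Bs$, so $H\ge1$ and $K\ge4\tau$. Therefore

$$\max\Big\{\frac{\eta}{784Bs},\ \frac1{KM}\Big\}\le D_0\le\frac\eta{288}.$$

In particular $N\le2KM$, so $b\le B$. A *packet* has mass $m=D/H\le1/(4M\tau)$.

### A.3 The path

Fix a leaf $j=(j_1,\dots,j_b)$, and call its prefixes *marked*. The path has stages $\ell=0,\dots,b-1$. At the start of stage $\ell$, each node $a$ of depth $\ell$ holds two atoms at address $v_a$:

- a *heap* of mass $D$ in state $e_3$;
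- a *stock* of mass $2^{-\ell}-D$ in state $-e_3$.

The heap of the marked node is positive and all other mass is negative. For $\ell=0$ this defines $\mu_0$, which does not depend on $j$.

Let $\sigma=j_{\ell+1}$. All nodes of depth $\ell$ perform the following three phases simultaneously. To verify (S), we always take $v^*$ to be the current address of the positive mass, with $\omega_3=1$ and $\omega_4=\sigma$.

**Shuffle.** Let $f_0=e_3$ and $f_s=e_4$, and let $f_1,\dots,f_{s-1}$ alternate between $e_1$ and $e_2$. Each node runs $H$ cycles. For each cycle it draws fresh uniform signs $\xi_1,\dots,\xi_s$, independently of all other cycles and nodes. At the marked node, the signs are conditioned on $\xi_1\cdots\xi_s=\sigma$. This is the standard parity scheme for secret sharing.

Put $q_0=e_3$ and $q_t=\xi_1\cdots\xi_t f_t$. One packet leaves the heap and visits the states $q_0,\dots,q_s$. At the same time, one packet leaves the stock and visits $-q_0,\dots,-q_s$. Each move is linear and takes $\tau$ rounds. Its length in $\mathcal X$ is $4\sqrt2\gamma<6\gamma$, so each step is at most $\Delta$.

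After $H$ cycles, each of the states $\pm e_4$ holds mass $D$, and the stock has mass $2^{-\ell}-2D\ge0$. At the marked node, all positive mass ends in state $\sigma e_4$.

During move $t$, choose $\omega_1,\omega_2$ so that $\langle\omega,q_{t-1}\rangle=\langle\omega,q_t\rangle=1$ at the marked node. This is possible because $f_{t-1}\ne f_t$, $q_0=e_3$ and $q_s=\sigma e_4$. All positive mass then has $\langle\omega,q\rangle=1$, and the negative mass at that node has $\langle\omega,q\rangle=-1$. Other nodes are at distance at least $\kappa$. So (S) holds.

**Travel.** For each sign $\zeta$, the child $a\zeta$ takes the mass in state $\zeta e_4$ as its heap, together with half of the remaining stock. It moves both along $v_{a\zeta}(t)$ without changing their states. The speed in $\mathcal X$ is at most $\frac12\sqrt{2^2+4^2}=\sqrt5$, so $\lceil\sqrt5/\Delta\rceil\le3/\Delta$ rounds suffice.

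All stocks, and the heap of the marked child's sibling, have $\langle\omega,q\rangle=-1$. The other negative heaps remain at distance at least $\kappa$ by Lemma 1. So (S) holds.

**Reset.** Every heap moves linearly to state $e_3$ in $\tau$ rounds. The positive heap keeps $\langle\omega,q\rangle=1$, its stock has value $-1$, and all other nodes are at distance at least $\kappa$. So (S) holds, and we have reached the starting configuration of stage $\ell+1$.

The stages take at most $B(Hs\tau+4/\Delta)\le K$ rounds in total. Afterwards all mass stays still. Every piece of mass keeps its label, so this is a gradual path. The $N$ leaf heaps are the designated atoms, which proves items 1 and 2.

### A.4 What the data reveal

Let $\mathbb P_0$ be the law of the data when no signs are conditioned. It does not depend on $j$.

A fraction $u$ of the way through move $t$, the two packets at a node occupy the unordered pair of states

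$$\pm\big((1-u)f_{t-1}+u\,\xi_tf_t\big).$$

This pair depends on $\xi_t$ alone. Each unlabeled marginal is therefore a mixture, with deterministic weights, of two kinds of components. The first kind are atoms that depend on neither $j$ nor the signs. The second kind are packet pairs, each of weight $2m$ and depending on a single sign.

Generate the data by first choosing a component for every sample. These choices are independent of the signs and have the same law under $\Pi_j$ and $\mathbb P_0$. Call a sign *exposed* if its pair is chosen during its move. This has probability at most $2mM\tau\le1/2$. The moves of a cycle occupy disjoint rounds, so all $s$ of its signs are exposed with probability at most $2^{-s}$.

There are $bH\le K$ conditioned cycles. Outside an event of probability at most $K2^{-s}$, each has an unexposed sign. Given such component choices, the exposed signs are independent and uniform under both laws, so the data have the same conditional distribution. The total variation distance is thus at most

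$$K2^{-s}\le\frac{1-r}{32KM}\le\frac{(1-r)D_0}{32}.$$

This proves item 3. □

## B Proofs of the Lower Bounds

*Proof of Theorem 1(b).* Let $N$ be the largest power of two not exceeding $\min\{N_0,2/D_0\}$, and apply Proposition 2.

Fix an output rule. Let $\alpha_i$ be its acceptance probability at atom $i$, and let $\varepsilon^{(j)}$ be its error when atom $j$ is positive. Either label at atom $i$ is wrong for at least one $j$. Hence

$$\sum_j\varepsilon^{(j)}\ge D\sum_i\alpha_i,\qquad 1-\rho_K\ge D\sum_i(1-\alpha_i).$$

Adding these and dividing by $N$ gives

$$\frac1N\sum_j\Big(\varepsilon^{(j)}+\frac{1-\rho_K}N\Big)\ge D .$$

Each term in parentheses lies in $[0,1]$. Take expectations under $\mathbb P_0$, and replace $\mathbb P_0$ by the data law of $\Pi_j$ in the $j$-th term. This costs at most $\delta$. A procedure with budget $r$ therefore satisfies, on some gradual path,

$$\mathbb E[\varepsilon_K]\ge D-r/N-\delta .$$

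If $N\ge1/D_0$, then $D=1/N\ge D_0/2$ and $D-r/N=(1-r)D$. Otherwise $D=D_0$, and the maximality of $N$ gives $N>N_0/2$. For small enough $c$, the hypothesis gives $r\le N_0D_0/4$, so $D-r/N\ge D_0/2$. In both cases

$$\mathbb E[\varepsilon_K]\ge(1-r)D_0/2-\delta\ge(1-r)D_0/4.\qquad\square$$

*Proof of Theorem 2.* Apply Proposition 2 at $(d-1,4\gamma)$ with $N=2$, so that $D=D_0\ge c\eta/L^2$. Let $(X_k,Y)$ be the resulting trajectory, and let $\zeta$ be an independent fair sign. Define a new trajectory by mixing two options with equal probability:

- position $(X_k/\sqrt2,\ \sqrt2\gamma\zeta)$ with label $Y$;
- the fixed *anchor* position $(0,\ \sqrt2\gamma\zeta)$ with label $\zeta$.

The vector $(w_k,1)/\sqrt2$ has margin $\gamma$, so this is a gradual path. Its data can be simulated from the original data, so the bound $\delta\le D/32$ still applies.

Consider a threshold rule that accepts both anchors with their correct labels. Then $f$ increases by at least $\theta_+-\theta_-$ along the vector $(0,2\sqrt2\gamma)$. Each designated atom now has two copies of mass $D/4$ that differ by this vector, so they cannot both be rejected. An accepted copy is wrong for one of the two values of $j$. The error averaged over $j$ is thus at least $D/4$.

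Any other threshold rule rejects or mislabels an anchor of mass $1/4$. In all cases,

$$\frac12\sum_j\big(\varepsilon^{(j)}+D(1-\rho_K)\big)\ge D/4 .$$

Changing measure as before gives $\mathbb E[\varepsilon_K]\ge D/4-D/8-D/32$ on some path. □

## C Proofs of the Upper Bounds

Regard each sample as one observed position of an independent copy of the trajectory, which we call a *particle*. A particle moves at most $\gamma/8$ in $g$ rounds. Since $\gamma/(16\Delta)\le g\le K$,

$$\lceil K/g\rceil/n\le2K/(g^2M)\le512\,\eta. \tag{1}$$

### C.1 The hull filter

Let $Z$ be a $\sqrt\gamma$-net of the sphere of radius 2, with $|Z|\le(1+4/\sqrt\gamma)^d\le N_1$. The next lemma is the classical argument of Dudley (1974) and Bronshtein and Ivanov (1975).

**Lemma 2.** *Let $S\subset\mathcal X$ be finite, and let $x\in\mathcal X$ satisfy $\operatorname{dist}(x,\operatorname{conv}S)>\gamma/2$. Then some $z\in Z$ is strictly closer to $x$ than to every point of $S$.*

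*Proof.* Choose a unit vector $u$ with $\langle u,x-x'\rangle>\gamma/2$ for all $x'\in S$. Choose $t\ge1$ with $\|x+tu\|=2$, and $z\in Z$ within $\sqrt\gamma$ of $x+tu$. Then

$$\|z-x'\|^2-\|z-x\|^2=\|x-x'\|^2+2\langle z-x,x-x'\rangle>\|x-x'\|^2+\gamma-2\sqrt\gamma\,\|x-x'\|\ge0.\qquad\square$$

*Proof of Proposition 1.* **Error.** Suppose inductively that the sets $P_i^y$ are correctly labeled, and let $k$ lie in epoch $i+1$. Each point of $P_i^y$ is within $\gamma/4$ of its particle's position at round $k$. Hence $y\langle w_k,\cdot\rangle$ is at least $3\gamma/4$ on $\operatorname{conv}P_i^y$, and at least $-\gamma/4$ within distance $\gamma$ of this hull. Points with label $-y$ have $y\langle w_k,x\rangle\le-\gamma$, so none is accepted with label $y$. Thus $\varepsilon_k=0$ and the induction continues.

**Coverage.** Let $G_i$ be the set of trajectories that the filter would accept in every round $1,\dots,ig$, with $G_0$ containing all trajectories. This set depends only on $T_0,\dots,T_{i-1}$. Let $S_i^y$ contain the round-$ig$ positions of the particles of $T_i$ that lie in $G_i$ and have label $y$. The observed positions of these particles belong to $P_i^y$.

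Consider an independent test trajectory in $G_i$ with label $y$. If $X_{ig}$ is within $\gamma/2$ of $\operatorname{conv}S_i^y$, then throughout epoch $i+1$ the trajectory stays within $\gamma/8+\gamma/2+\gamma/8\le\gamma$ of $\operatorname{conv}P_i^y$, and it is accepted.

By Lemma 2, a first rejection in epoch $i+1$ therefore requires the following for some $(y,z)\in\{\pm1\}\times Z$. Among the test trajectory and the $n$ particles of $T_i$, restrict to those in $G_i$ with label $y$. The test trajectory must be the unique one nearest to $z$ at round $ig$.

Given $T_0,\dots,T_{i-1}$, these $n+1$ trajectories are i.i.d., so this event has probability at most $1/(n+1)$. Sum over $y$, $z$ and $0\le i<\lceil k/g\rceil$, and apply (1). □

### C.2 The unfiltered benchmark

*Proof of Theorem 1(a).* Take $\mathsf A_K\equiv1-r$. It suffices to construct a classifier with expected target error at most $C\eta L\min\{d,\gamma^{-2}\}$.

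Let $I=\lceil K/g\rceil-1$ and $T_{-1}=\emptyset$. Keep the true labels on $T_0$. Choose any labeling of $T_1,\dots,T_I$ under which each set $T_{i-1}\cup T_i$, $0\le i\le I$, is separable through the origin with margin $7\gamma/8$. The true labeling qualifies, using $w_{(i-1)g}$ for $i\ge1$ and $w_0$ for $i=0$.

Let $u_i$ be a unit vector that separates $T_{i-1}\cup T_i$, so labeled, with margin greater than $\gamma/4$. We specify the choice below. Output $\operatorname{sign}\langle u_I,\cdot\rangle$.

Let $F_i$ be the set of trajectories for which at least one of the following holds:

- $|\langle u_i,X_{ig}\rangle|\le\gamma/8$;
- $i<I$, and $u_i$ and $u_{i+1}$ assign different signs to $X_{ig}$;
- $i=0$ and $\operatorname{sign}\langle u_0,X_0\rangle\ne Y$.

Trajectories move at most $\gamma/8$ per epoch. By induction, a trajectory outside $\bigcup_iF_i$ has $\operatorname{sign}\langle u_i,X_{ig}\rangle=Y$ for all $i\le I$, and is classified correctly at round $K$. The same movement bound shows that no particle of $T_i$ lies in $F_i$.

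Let $\beta_i$ be the probability of $F_i$ for a fresh trajectory. The set $F_i$ is determined by $(u_i,u_{i+1})$, or by $u_I$ alone when $i=I$. We bound $\mathbb E[\beta_i]$ in two cases.

**Case $d\le\gamma^{-2}$.** Choose each $u_i$ from a fixed $\gamma/4$-net of the unit sphere, of size at most $(9/\gamma)^d$. A union bound gives

$$\Pr[\beta_i>t]\le(9/\gamma)^{2d}e^{-nt}.$$

**Case $d>\gamma^{-2}$.** Use the standard margin perceptron with $a=7\gamma/8$. Starting from $u=0$, add a signed sample $yx$ whenever $\langle u,yx\rangle\le a\|u\|/2$, and normalize at the end. Each update increases the inner product with a margin-$a$ separator by at least $a$. Whenever $\|u\|\ge2/a$, it increases the norm by at most $3a/4$. The number of updates $J'$ therefore satisfies $J'a\le2/a+1+3aJ'/4$, so $J'\le J:=\lceil16/\gamma^2\rceil$. The final margin exceeds $a/2>\gamma/4$.

We now use sample compression (Littlestone and Warmuth, 1986). The set $F_i$ is specified by two lists of at most $J$ signed indices into $T_{i-1}\cup T_i\cup T_{i+1}$. For fixed lists, at least $n-2J$ particles of $T_i$ are independent of the set they specify. Hence

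$$\Pr[\beta_i>t]\le(6n+1)^{2J}e^{-(n-2J)t}.$$

Integrate the relevant tail bound, using $1/\gamma\le K$ and $n\le KM$. In the second case, if $n<4J$, use $\beta_i\le1$ instead. This gives

$$\mathbb E[\beta_i]\le CL\min\{d,\gamma^{-2}\}/n.$$

Summing over $0\le i\le I$ and applying (1) completes the proof. □
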